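\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bS}{{\bar{\mathcal{S}}}}

\begin{document}

\title{Aligned Codebooks in Random Access Communication over Compound Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random access receiver has to recognize collisions without being told the rates of the users or the state of the channel. This paper derives a finite-length error bound for codebooks that are cut from one common linear code. The bound applies to any number of users, any operation region, and any finite or infinite family of discrete memoryless channels. Its exponent is never below that of Wang and Luo. On an open set of four-user binary channels, it strictly exceeds the exponent of i.i.d.\ and constant composition codebooks, even with time sharing, subexponential expurgation and optimal decoding. For additive noise over a finite field, the exponent is optimal among all codes in two cases. In the first, the largest sum rate in the operation region must be decoded on every channel and is at least the critical rate of each. In the second, the compound set contains a channel sufficiently noisier than the bottleneck channel, whose sum rate may take any positive value.
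\end{abstract}

\begin{IEEEkeywords}
collision detection, compound channel, error exponent, linear codes, random access
\end{IEEEkeywords}

\section{Introduction}

In a random access system, every transmitter picks a rate on its own, and the receiver learns about these choices only through the channel output. Some combinations of rates cannot be decoded. Luo and Ephremides \cite{LE} proposed a coding model in which the receiver must then recognize the collision instead of delivering a wrong message. Wang and Luo bounded the error probability of this model at a finite codeword length, first for a known channel \cite{WL1} and then for a compound channel \cite{WL2}. In \cite{WL2}, the receiver must decode whenever the pair formed by the rate vector and the channel lies in a prescribed operation region, and must avoid wrong outputs otherwise. Theorem 1 of \cite{WL2} bounds the worst-case probability of failure for i.i.d.\ codebooks and a finite compound set.

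The model was later extended to weighted error criteria and interfering users \cite{Luo}, and to asynchronous users \cite{ML}. Farkas and K\'oi \cite{FK} showed that constant composition libraries attain the Liu--Hughes decoding exponent \cite{LH} for all rate pairs at once, with a collision miss probability that tends to zero. For the related single-user problem of decoding on one channel and rejecting another, Weinberger and Merhav \cite{WM} found the exact random coding exponents of the optimal detector, along with expurgated bounds. All of these results start from independently drawn codewords. When users with such codebooks collide, the number of possible superpositions is the product of the codebook sizes, and the channel output can spread over the whole output space. The receiver must then shrink its decoding sets, which lowers the error exponent.

In this paper, we show that a different choice of codebooks can reduce this loss, and sometimes remove it. All codebooks are taken from cosets of one linear code, whose rate is the largest sum rate $\lambda$ in the operation region. Inside the region, the message spaces of the users are linearly independent and nothing is lost. Outside the region they overlap, so a linear combination of the colliding codewords can take far fewer values than there are message vectors. We call such codebooks \emph{aligned}. Theorem \ref{ThmMain} gives the resulting error bound for general discrete memoryless channels, and Corollary \ref{CorMain} shows that its exponent is at least that of \cite{WL2}. The gain cannot be reproduced by a sharper analysis of i.i.d.\ or constant composition codebooks: Theorem \ref{ThmGap} gives four-user examples in which their true exponent is strictly smaller.

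We also prove that the new exponent cannot be improved in three settings. The first two concern additive noise over a finite field, and hold against all codes. If the largest sum rate must be decoded on every channel and is at least the critical rate of each, the optimum is the sphere packing exponent (Theorem \ref{ThmRate}). If the compound set contains a sufficiently noisy channel and the bottleneck sum rate is positive, the optimum is a threshold decoding exponent, with no critical rate restriction (Corollary \ref{CorOutage}). In the third setting, the compound set consists of all channels and all rates are positive. The exponent is then optimal among all codes for one user, and among randomly interleaved codes for several users (Theorem \ref{ThmAll}).

Several ingredients come from earlier work. The use of a common linear code goes back to K\"orner and Marton \cite{KM}, and to Nazer and Gastpar \cite{NG} for multiple access channels. The closest exponent result is that of Haim, Kochman and Erez \cite{HKE}, who split a linear code among users of known rates. On additive channels their gain occurs in the expurgation range, whereas ours comes from collision detection and persists above the critical rate. Goseling, Stefanovi\'c and Popovski \cite{GSP} identify colliding users by decoding the sum of their codewords. Shaping a linear code by choosing among several candidate words, and counting error events through linear combinations, are standard in compute--forward; see \cite{Lim} and the work of Padakandla and Pradhan cited there. Our converse proofs adapt the Cauchy--Schwarz argument behind the Elias bound and the auxiliary channel argument of \cite{PPV}.

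\section{Random Multiple Access Communication with Aligned Codebooks}
\label{SecMain}

We use the model of \cite{WL2}. There are $K$ users with a finite input alphabet $\cX$, and a receiver with a finite output alphabet $\cY$. During a slot of $N$ symbols, the channel is a memoryless channel $W(y|x_1,\dots,x_K)$ from a set $\cW$, which may be infinite. User $k$ picks a rate $r_k\ge0$ from its own set of $M$ rates, and one of $\lfloor e^{Nr_k}\rfloor$ messages $w_k$. Its codeword is a function of $(w_k,r_k)$ and of a random codebook index $\theta_k$. The indices are independent across users and are known to the receiver. These functions and the laws of the indices form the \emph{library}. We place no other restriction on a library, so deterministic codes are included. The receiver knows neither $W$ nor the rates.

Bold letters denote vectors, and logarithms are natural. Throughout, $\cS$ is a proper, possibly empty, subset of $\{1,\dots,K\}$, with complement $\bS$. We write $\bm r_\cS$ for the corresponding subvector of $\bm r$, and $|\bm r|$ for the sum of the entries of $\bm r$.

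The operation region $\cR$ is a nonempty set of pairs $(\bm r,W)$. The receiver outputs either an estimate of $(\bm w,\bm r)$ or a collision report. Its error probability, averaged over the codebook indices, is
\[
P_e(\bm w,\bm r,W)=
\begin{cases}
\Pr\{\text{output}\ne(\bm w,\bm r)\}, & (\bm r,W)\in\cR,\\
\Pr\{\text{output}\notin\{(\bm w,\bm r),\text{collision}\}\}, & (\bm r,W)\notin\cR.
\end{cases}
\]
The system error probability $P_{es}$ is the supremum of $P_e$ over $(\bm w,\bm r,W)$. Let $P^*_{es}$ be its infimum over all libraries and decoders, and let $E_s^*=\limsup_{N}-\frac1N\log P^*_{es}$. Let $\cG$ be the set of rate vectors that occur in $\cR$, and put
\[
\lambda=\max_{\bm r\in\cG}|\bm r|.
\]

A \emph{design} consists of a labeling of $\cX$ as a subset of a finite field $\F$ of size $q$, a time sharing distribution $P_T$ on a finite set $\cT$, and an input distribution $P_{k,r}(x|t)$ for each user $k$ and each of its rates $r$. Let $\cP(\bm r)$ be the set of distributions $P$ of $(T,\bm X,Y)$ under which $(T,X_k)$ has law $P_TP_{k,r_k}$ for every $k$. For $P\in\cP(\bm r)$, define
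\begin{align}
D(P,W)&=D\Big(P\,\Big\|\,P_T\prod_kP_{k,r_k}\,W\Big)
=\sum_kH(X_k|T)-H(\bm X,Y|T)-\E_P\log W(Y|\bm X),\label{EqD}\\
d(P)&=\inf_{W\in\cW}D(P,W),\qquad
d_\cR(\bm r,P)=\inf_{W:(\bm r,W)\in\cR}D(P,W),\nonumber
\end{align}
where $\inf\emptyset=\infty$. Next, let $A$ be an $a\times K$ matrix over $\F$ of rank $a\ge1$, and let $\cB$ be the set of its nonzero columns. Suppose that $\cB\subseteq\bS$. With entropies computed under $P$, define
\begin{equation}
J(A)=\sum_{k\in\cB}H(X_k|T)-H(A\bm X|T,\bm X_\cS,Y)-(|\cB|-a)\log q-\min\{|\bm r_\cB|,\,a\lambda\}.
\label{EqJ}
\end{equation}
Let $J_\cS(\bm r,P)$ be the maximum of $0$ and of $J(A)$ over all such matrices. We will see that $J_\cS(\bm r,P)$ measures how unlikely it is that some wrong codeword vector, correct only for the users in $\cS$, has joint type $P$ with the output. When $A$ selects the coordinates in $\bS$, we get the familiar union bound term,
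\begin{equation}
J_\cS(\bm r,P)\ge\big[I_\cS(P)-|\bm r_\bS|\big]^+,\qquad
I_\cS(P)=\sum_{k\in\bS}H(X_k|T)-H(\bm X_\bS|T,\bm X_\cS,Y).
\label{EqUnion}
\end{equation}
The gain from alignment comes from the other matrices, through the cap $a\lambda$ in (\ref{EqJ}).

Call a tuple $(\cS,\bm r,P,\bm r',P')$ \emph{compatible} if $\bm r_\cS=\bm r'_\cS$, $P\in\cP(\bm r)$, $P'\in\cP(\bm r')$, and $P$ and $P'$ give the same law to $(T,\bm X_\cS,Y)$. Taking the infimum over compatible tuples, define
\begin{equation}
E_a=\inf\ \max\big\{d_\cR(\bm r,P)+J_\cS(\bm r',P'),\ \ d(P')+J_\cS(\bm r,P)\big\}.
\label{EqEa}
\end{equation}
The main result is the following bound.

\begin{theorem}\label{ThmMain}
Let $\cW$ and $\cR$ be arbitrary. Take a design in which every $P_TP_{k,r}$ is a type of length $N$. There exist a library and a decoder with
\[
P_{es}\le c_0(N+1)^{\nu}\exp\{-NE_a\},
\]
where $\nu=2|\cT||\cX|^K|\cY|+2K(|\cT||\cX|+1)$ and $c_0$ depends only on $K$, $M$ and $q$.
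\end{theorem}

Theorem \ref{ThmMain} is proved in Appendix \ref{AppMain}. The size of $\cW$ does not enter the prefactor, and no quantization of $\cW$ is needed.

To compare with \cite{WL2}, take a design without time sharing. Given $\cS$ and two pairs $(\bm r,W)$ and $(\bm r',W')$ with $\bm r_\cS=\bm r'_\cS$, put
\[
\Psi_\beta(\bm x_\cS,y)=\sum_{\bm x_\bS}\prod_{k\in\bS}P_{k,r_k}(x_k)W(y|\bm x)^\beta,\qquad
\langle f\rangle=\sum_{\bm x_\cS,y}\prod_{k\in\cS}P_{k,r_k}(x_k)f(\bm x_\cS,y),
\]
and define $\Psi'_\beta$ in the same way from $(\bm r',W')$. The two exponents in \cite[Theorem 1]{WL2} are
\begin{align*}
E_m&=\sup_{0<\rho\le1,\ 0<s\le1}\Big\{-\rho|\bm r'_\bS|-\log\big\langle\Psi_{1-s}\,(\Psi'_{s/\rho})^\rho\big\rangle\Big\},\\
E_i&=\sup_{\rho,s>0,\ \rho+s\le1}\Big\{-\rho|\bm r_\bS|-\log\big\langle(\Psi_{s/(s+\rho)})^{s+\rho}\,(\Psi'_1)^{1-s}\big\rangle\Big\}.
\end{align*}
The exponent $E_{\rm WL}$ of that theorem is the infimum of these quantities over all such choices with $(\bm r,W)\in\cR$, where $E_m$ is used if $(\bm r',W')\in\cR$ and $E_i$ is used otherwise.

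\begin{corollary}\label{CorMain}
For every design, $\liminf_N-\frac1N\log P^*_{es}\ge E_a$. For every design without time sharing, $E_a\ge E_{\rm WL}$.
\end{corollary}

The proof is in Appendix \ref{AppCor}. When $\cR$ contains all pairs, we have $d_\cR=d$, so $E_a\ge\inf[d(P)+J_\cS(\bm r,P)]$. By (\ref{EqUnion}), $E_a$ is then at least the smallest Liu--Hughes exponent in the system. These comparisons concern exponents. For short codewords, the polynomial factor in Theorem \ref{ThmMain} may make the bound of \cite{WL2} the smaller one. Theorem \ref{ThmMain} also involves no expurgation, so at low rates the methods of \cite{WM}\cite{HKE}\cite{NAP} can give more.

\section{Collision Detection over Additive Noise Channels}
\label{SecAdd}

In this section, $\cX=\cY=\F$, and every channel in $\cW$ adds independent noise to $X_1+\dots+X_K$. We identify a channel with its noise distribution $Z$, and write $C(Z)=\log q-H(Z)$. Define
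\begin{align*}
E_r(R,Z)&=\min_{\tilde Z}\big\{D(\tilde Z\|Z)+[C(\tilde Z)-R]^+\big\},\qquad
E_{sp}(R,Z)=\min_{\tilde Z:\,C(\tilde Z)\le R}D(\tilde Z\|Z),\\
E_t(R,Z)&=\min_{\tilde Z}\max\big\{D(\tilde Z\|Z),\ C(\tilde Z)-R\big\}.
\end{align*}
These are the random coding, sphere packing and threshold decoding exponents of the single-user channel. We use two classical facts \cite{Gal}\cite{CK}, for $R>0$ and $Z$ of full support. Every single-user code with $e^{N(R+o(1))}$ messages has average error probability at least $e^{-N(E_{sp}(R,Z)+o(1))}$. Moreover, $E_r(R,Z)=E_{sp}(R,Z)$ when $R$ is at least the critical rate $R_{cr}(Z)$.

\begin{lemma}\label{LemAdd}
For additive noise channels, the design with uniform inputs and no time sharing satisfies
\[
E_a\ge\max\Big\{\inf_{Z\in\cW}E_r(\lambda,Z),\ \inf_{(\bm r,Z)\in\cR}E_t(|\bm r|,Z)\Big\}.
\]
\end{lemma}

\begin{IEEEproof}
Fix a compatible tuple and channels $Z,Z'\in\cW$ with $(\bm r,Z)\in\cR$. Let $\tilde Z$ and $\tilde Z'$ be the laws of $Y-\sum_kX_k$ under $P$ and $P'$. By data processing, $D(P,Z)\ge D(\tilde Z\|Z)$. Let $A$ be the indicator row of $\bS$. Then $H(A\bm X|\bm X_\cS,Y)\le H(\tilde Z)$, and (\ref{EqJ}) gives
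\[
J_\cS(\bm r,P)\ge\big[C(\tilde Z)-\min\{|\bm r|,\lambda\}\big]^+.
\]
The same bounds hold for the primed quantities. Evaluated at $Z$ and $Z'$, the two terms in (\ref{EqEa}) are therefore at least
\[
D(\tilde Z\|Z)+[C(\tilde Z')-\lambda]^+\quad\text{and}\quad D(\tilde Z'\|Z')+[C(\tilde Z)-|\bm r|]^+.
\]
Their maximum is at least $E_t(|\bm r|,Z)$. If $C(\tilde Z')\ge C(\tilde Z)$, the first is at least $E_r(\lambda,Z)$. Otherwise, since $|\bm r|\le\lambda$, the second is at least $E_r(\lambda,Z')$.
\end{IEEEproof}

The first term in Lemma \ref{LemAdd} does not depend on how far the colliding rates exceed capacity. This leads to an exact result.

\begin{theorem}\label{ThmRate}
Let $\cW$ consist of additive noise channels with full support. Suppose that some $\bm r$ with $|\bm r|=\lambda>0$ satisfies $(\bm r,Z)\in\cR$ for all $Z\in\cW$, and that $\lambda\ge R_{cr}(Z)$ for all $Z\in\cW$. Then, with uniform inputs,
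\[
E_s^*=E_a=\inf_{Z\in\cW}E_{sp}(\lambda,Z).
\]
\end{theorem}

\begin{IEEEproof}
Corollary \ref{CorMain} and Lemma \ref{LemAdd} give $E_s^*\ge E_a\ge\inf_ZE_{sp}(\lambda,Z)$. Conversely, for every value of the codebook indices, the sums of the codewords at rate vector $\bm r$ form a single-user code with $e^{N(\lambda+o(1))}$ messages. Apply the sphere packing bound for each $Z$, and average over the indices.
\end{IEEEproof}

Under these assumptions, the exponent is the same as if the users cooperated and the receiver knew the rates and the channel. We next show that the usual random codebooks do not reach it.

For Bernoulli noise with parameter $p\in(0,\frac12)$ and a rate $0<R<\log2-h(p)$, where $h$ is the binary entropy, define $p<p_t<\delta<\frac12$ by
\begin{equation}
h(\delta)=\log2-R,\qquad D(p_t\|p)=\log2-h(p_t)-R.
\label{EqBSC}
\end{equation}
By monotonicity, $E_t(R,p)=D(p_t\|p)<D(\delta\|p)=E_{sp}(R,p)$.

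Consider four binary users, each with the rate set $\{0,R\}$. We say that their codebooks are \emph{independently drawn} if they are obtained as follows. User $k$ draws a pool of $e^{N(R+o(1))}$ words from a law $\mu_k$, with all draws of all users independent. We require $\mu_k\le e^{o(N)}\bar\mu_k$ for some product law $\bar\mu_k$ on $\{0,1\}^N$. This covers i.i.d.\ and constant composition ensembles, with any input distributions and any finite time sharing alphabet. The rate $R$ codebook consists of any $\lfloor e^{NR}\rfloor$ entries of the pool, and the rate $0$ codeword is arbitrary. These choices and the decoder may depend on all four pools, so joint expurgation is allowed.

\begin{theorem}\label{ThmGap}
In this four-user system, let $\cW$ consist of the binary additive channel with noise parameter $p\in(0,\frac12)$. Let $\cR$ consist of the rate vectors with at most one nonzero entry, and assume
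\[
\max\{R_{cr}(p),\tfrac12\log2\}\le R<\log2-h(p).
\]
Then aligned codebooks achieve $E_s^*=E_{sp}(R,p)$. In contrast, there is a constant $E'<E_{sp}(R,p)$, depending only on $p$ and $R$, with the following property. For independently drawn codebooks and any $\eta>0$, with probability tending to one over the pools, every choice of codebooks and decoder has a message-averaged error probability of at least $e^{-N(E'+\eta)}$ at some rate vector. If the laws $\bar\mu_k$ are uniform, this holds with $E'=E_t(R,p)$.
\end{theorem}

The proof is in Appendix \ref{AppGap}. The constant $E'$ thus bounds both the typical and the ensemble average exponent. For $p=0.01$ and $R=0.4$ nats, aligned codebooks give $E_{sp}\approx0.112$, while independently drawn codebooks with uniform inputs cannot exceed $E_t\approx0.062$.

The gap does not require exact additivity. If every transition probability is changed by a factor between $e^{-\gamma}$ and $e^\gamma$, then every error probability changes by a factor between $e^{-N\gamma}$ and $e^{N\gamma}$. By (\ref{EqD}), $E_a$ changes by at most $\gamma$. Hence $E_a$ exceeds the exponent of independently drawn codebooks on all such channels with $2\gamma<E_{sp}(R,p)-E'$, and these contain an open set.

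\section{Error Exponents in the Presence of Channel Outage}
\label{SecOutage}

Theorem \ref{ThmRate} covers collisions caused by the rates. We now turn to compound sets that contain channels too noisy for decoding. The following converse holds for general discrete memoryless channels and for all libraries. We write $W_{\bm x}=W(\cdot|\bm x)$, and denote a cascade of channels by juxtaposition.

\begin{theorem}\label{ThmConv}
Let $(\bm r,W)\in\cR$. Take a channel $\tilde W$ from $\cX^K$ to $\cY$, a positive distribution $Q$ on $\cY$, and a channel $U$ from $\cY$ to a finite set. Let $U^*(y|u)=Q(y)U(u|y)/(QU)(u)$ be the reverse channel. Suppose that
\[
\tilde WUU^*\in\cW\qquad\text{and}\qquad\max_{\bm x}D(\tilde W_{\bm x}U\|QU)<|\bm r|.
\]
Then
\[
E_s^*\le\max\Big\{\max_{\bm x}D(\tilde W_{\bm x}\|W_{\bm x}),\ \max_{\bm x}D(\tilde W_{\bm x}\|Q)-|\bm r|\Big\}.
\]
\end{theorem}

The proof is in Appendix \ref{AppConv}. For additive noise, call a pair $(\bm r,Z)\in\cR$ \emph{exposed} if there are a minimizer $\tilde Z$ in the definition of $E_t(|\bm r|,Z)$ and a distribution $U$ on $\F$ such that
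\[
\tilde Z*U*\check U\in\cW,\qquad C(\tilde Z*U)<|\bm r|.
\]
Here $*$ is convolution and $\check U(z)=U(-z)$. If $\cW$ contains the uniform noise, then every pair with $|\bm r|>0$ is exposed, by taking $U$ uniform.

\begin{corollary}\label{CorOutage}
Let $\cW$ consist of additive noise channels. Suppose that the infimum of $E_t(|\bm r|,Z)$ over $\cR$ is unchanged when restricted to exposed pairs. Then, with uniform inputs,
\[
E_s^*=E_a=\inf_{(\bm r,Z)\in\cR}E_t(|\bm r|,Z).
\]
\end{corollary}

\begin{IEEEproof}
For an exposed pair, apply Theorem \ref{ThmConv} with $Q$ uniform and with the additive channels defined by $\tilde Z$ and $U$. The reverse channel adds noise $\check U$, so $E_s^*\le E_t(|\bm r|,Z)$. Corollary \ref{CorMain} and Lemma \ref{LemAdd} give the other direction.
\end{IEEEproof}

In the binary case, with the notation of (\ref{EqBSC}), a pair with sum rate $R$ and noise parameter $p$ is exposed as soon as $\cW$ contains a parameter $p'\le\frac12$ with
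\[
(1-2p')(1-2p_t)<(1-2\delta)^2.
\]
To see this, let $U$ be Bernoulli with the parameter $u\le\frac12$ given by $(1-2u)^2=(1-2p')/(1-2p_t)$. For example, take a single rate vector of sum rate $0.4$ and $\cW=\{0.01,p'\}$ with $0.11\le p'\le\frac12$, and let only the first channel be in the operation region. The optimal exponent is then $E_t\approx0.062$, whereas a receiver that knew the channel would achieve $E_{sp}\approx0.112$. A penalty of this kind was observed in \cite{WL2} by comparing two achievable bounds. In this example, no code avoids it.

Finally, suppose that nothing is known about the channels outside the operation region. Call a library \emph{exchangeable} if the law of each single codeword is invariant under permutations of its $N$ symbols. The libraries of \cite{WL2} are exchangeable, and so are arbitrary codes followed by independent uniform interleavers.

\begin{theorem}\label{ThmAll}
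Let $\cW$ be the set of all channels from $\cX^K$ to $\cY$, let all rates be positive, and let $\cR$ be arbitrary. Put
\[
\Delta_\cS(P)=\sum_{k=1}^KH(X_k)-H(\bm X_\cS)-H(\bm X_\bS|\bm X_\cS,Y).
\]
The optimal exponent among exchangeable libraries is
\[
\sup E_a=\sup\ \inf_{(\bm r,W)\in\cR}\ \min_{\cS,\ P\in\cP(\bm r)}\max\big\{D(P,W),\ \Delta_\cS(P)-|\bm r_\bS|\big\},
\]
where both suprema are over designs without time sharing. For $K=1$, this value equals $E_s^*$.
\end{theorem}

The proof is in Appendix \ref{AppAll}.

\section{Conclusions}

We derived an error bound for random access over compound channels in which the codebooks share a linear structure. Its exponent is at least that of \cite{WL2} for every system, and on an open set of four-user channels it exceeds the true exponent of independently drawn codebooks. For additive noise, it is optimal among all codes under the conditions of Theorem \ref{ThmRate} or Corollary \ref{CorOutage}. We have not determined the optimal exponent between these two regimes, or for general multiple access channels with unrestricted codes.

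\appendix

\subsection{Proof of Theorem \ref{ThmMain}}
\label{AppMain}

We use the standard estimates for type classes \cite{CK}. Note first that $J(A)\le a\log q$. Choose $(\bm r,W)\in\cR$, $\bm r'=\bm r$, and $P=P'$ with $D(P,W)=0$ in (\ref{EqEa}). This shows that $E_a\le K\log q$.

{\bf Step I:} Constructing the library

We enlarge the message set of user $k$ at rate $r$ to $\F^{n_r}$, where $n_r=\lceil Nr/\log q\rceil$. Let
\[
n=\lceil N\lambda/\log q\rceil+K+\lceil K\log_qM\rceil+1.
\]
Fix $n\times n_r$ matrices $F_{k,r}$ such that
\begin{equation}
[F_{1,r_1}\ \cdots\ F_{K,r_K}]\ \text{has full column rank for every }\bm r\in\cG.
\label{EqRank}
\end{equation}
Such matrices exist. Indeed, uniformly random matrices violate (\ref{EqRank}) for a given $\bm r\in\cG$ with probability at most $q^{\sum_kn_{r_k}-n}<M^{-K}$, and $|\cG|\le M^K$.

Fix a sequence $\bm t$ of type $P_T$. A word in $\F^N$ is \emph{admissible} for $(k,r)$ if its joint type with $\bm t$ is $P_TP_{k,r}$. Let $\pi_{k,r}$ be the fraction of admissible words, and let $L_{k,r}=\lceil NK\log q/\pi_{k,r}\rceil$. Writing $H_{k,r}$ for $H(X|T)$ under $P_TP_{k,r}$, we have
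\begin{equation}
L_{k,r}\le\Lambda q^Ne^{-NH_{k,r}},\qquad\Lambda=2K(\log q)(N+1)^{|\cT||\cX|+1}.
\label{EqL}
\end{equation}
Draw an $N\times n$ matrix $G$ and dithers $\bm v_{k,r,j}\in\F^N$, $1\le j\le L_{k,r}$, all independently and uniformly. Set
\[
\bm x_k(r,j,w)=GF_{k,r}w+\bm v_{k,r,j}.
\]
To send $(w,r)$, user $k$ transmits the admissible word $\bm x_k(r,j,w)$ with the smallest $j$. If there is none, the encoder fails and sends a constant word. For every fixed $G$, this has probability $(1-\pi_{k,r})^{L_{k,r}}\le q^{-NK}\le e^{-NE_a}$. The matrix $G$ will be fixed in Step IV. The index $\theta_k$ then consists of the dithers of user $k$, so the users share no randomness.

{\bf Step II:} Specifying the decoder

A \emph{candidate} is a triple $c=(\bm r,\bm j,\bm w)$. It determines $K$ words $\bm x(c)$, and is admissible if all of them are. Given the output $\bm y$, the type $P_c$ of $c$ is the joint type of $(\bm t,\bm x(c),\bm y)$. The \emph{agreement set} of two distinct candidates $c$ and $c'=(\bm r',\bm j',\bm w')$ is
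\[
\cS=\{k:(r_k,j_k,w_k)=(r'_k,j'_k,w'_k)\}.
\]
If both are admissible, then $(\cS,\bm r,P_c,\bm r',P_{c'})$ is compatible. An admissible candidate $c$ \emph{wins} if $d_\cR(\bm r,P_c)<\infty$ and, for every other admissible $c'$,
\begin{equation}
d_\cR(\bm r,P_c)+J_\cS(\bm r',P_{c'})<d(P_{c'})+J_\cS(\bm r,P_c).
\label{EqWin}
\end{equation}
There is at most one winner, because adding the inequalities for two winners would contradict $d\le d_\cR$. The receiver outputs the messages and rates of the winner, and reports a collision if there is none.

{\bf Step III:} Bounding the probability of a rival candidate

Let $c$ and $c'$ have agreement set $\cS$, and suppose that $\bm r\in\cG$ or $\bm r'\in\cG$. We claim that $\bm x_\bS(c')$ is uniform and independent of $\bm x(c)$.

The dithers used by $c$ make $\bm x(c)$ uniform, and independent of $G$ and the remaining dithers. Let $\cS_1$ be the set of $k\in\bS$ with $(r_k,j_k)=(r'_k,j'_k)$. For $k\in\cS_1$,
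\[
\bm x_k(c')=\bm x_k(c)+GF_{k,r_k}(w'_k-w_k),\qquad w'_k\ne w_k.
\]
The rates $\bm r_{\cS_1}=\bm r'_{\cS_1}$ are part of a vector in $\cG$. By (\ref{EqRank}), the vectors $F_{k,r_k}(w'_k-w_k)$, $k\in\cS_1$, are linearly independent. Their images under $G$ are therefore independent and uniform. Each $k\in\bS\setminus\cS_1$ uses a dither that does not occur in $c$. This proves the claim.

Now fix a compatible tuple $\tau=(\cS,\bm r,P,\bm r',P')$ with $\bm r\in\cG$ or $\bm r'\in\cG$. Fix $\bm y$ and a candidate $c$ with rate vector $\bm r$, and condition on a value of $\bm x(c)$ with $P_c=P$. A \emph{rival} is a candidate $c'$ with rate vector $\bm r'$, agreement set $\cS$ with $c$, and type $P'$. We show that
\begin{equation}
\Pr\{\text{a rival exists}\mid\bm x(c)\}\le\kappa\Lambda^Ke^{-NJ_\cS(\bm r',P')},\qquad\kappa=(q^{K+3}M^K)^K.
\label{EqRival}
\end{equation}
Take $A$, $a$ and $\cB$ as in (\ref{EqJ}). The $i$th of the $a$ words in $A\bm x(c')$ is
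\[
G\sum_{k\in\cB}A_{ik}F_{k,r'_k}w'_k+\sum_{k\in\cB}A_{ik}\bm v_{k,r'_k,j'_k}.
\]
Label $c'$ by $\bm j'_\cB$ and by the $a$ vectors $\sum_kA_{ik}F_{k,r'_k}w'_k\in\F^n$. The label is not random, and candidates with the same label have the same $A\bm x(c')$. The number of labels is at most
\[
\min\Big\{\prod_{k\in\cB}q^{n_{r'_k}},\ q^{an}\Big\}\prod_{k\in\cB}L_{k,r'_k}
\le\kappa\,e^{N\min\{|\bm r'_\cB|,a\lambda\}}\prod_{k\in\cB}L_{k,r'_k}.
\]
Consider a label carried by some candidate with agreement set $\cS$. By the claim, and because $A$ has rank $a$, the corresponding $A\bm x(c')$ is uniform given $\bm x(c)$. The probability that its joint type with $(\bm t,\bm x_\cS(c),\bm y)$ is the one induced by $P'$ is at most $q^{-Na}\exp\{NH_{P'}(A\bm X|T,\bm X_\cS,Y)\}$. A union bound over the labels, together with (\ref{EqL}), gives $\kappa\Lambda^Ke^{-NJ(A)}$, with $J(A)$ evaluated at $(\bm r',P')$. Optimizing over $A$, and using the trivial bound $1$, proves (\ref{EqRival}).

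{\bf Step IV:} Fixing $G$ and bounding $P_{es}$

For $\tau$ as in Step III and a message vector $\bm w$, define
\[
\Phi_\tau(G)=\sum_{\bm j}\sum_{\bm y}\Pr\{(\bm r,\bm j,\bm w)\text{ has type }P\text{ and has a rival}\mid G\}.
\]
This quantity does not involve the channel. It does not depend on $\bm w$ either. Indeed, adding $GF_{k,r_k}w_k$ to all dithers $\bm v_{k,r_k,j}$ preserves their law and only relabels the messages. Since $\bm x(c)$ is uniform, (\ref{EqL}) and (\ref{EqRival}) give
\[
\E\,\Phi_\tau(G)\le\varphi_\tau:=\kappa\Lambda^{2K}\exp\Big\{N\Big[H_P(\bm X,Y|T)-\sum_kH_P(X_k|T)-J_\cS(\bm r',P')\Big]\Big\}.
\]
There are at most $\Gamma=2^KM^{2K}(N+1)^{2|\cT||\cX|^K|\cY|}$ tuples $\tau$ in which $P$ and $P'$ are types. Fix $G$ such that $\sum_\tau\Phi_\tau(G)/\varphi_\tau\le\Gamma$.

Suppose that $(\bm w,\bm r)$ is sent over $W$. On sequences of type $P$, the channel probability equals $\exp\{N\E_P\log W\}$. We drop the requirement that each $j_k$ be the smallest admissible index. By (\ref{EqD}), the probability that the transmitted candidate has type $P$ and has a rival is then at most
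\begin{equation}
\frac{\Phi_\tau(G)}{\varphi_\tau}\,\kappa\Lambda^{2K}\exp\{-N[D(P,W)+J_\cS(\bm r',P')]\}.
\label{EqTuple}
\end{equation}
Assume that no encoder fails. If $(\bm r,W)\in\cR$, then $d_\cR(\bm r,P)\le D(P,W)<\infty$ almost surely. An error therefore requires a rival for which (\ref{EqWin}) fails. For that tuple, the first term in (\ref{EqEa}) is the larger one, so
\[
D(P,W)+J_\cS(\bm r',P')\ge d_\cR(\bm r,P)+J_\cS(\bm r',P')\ge E_a.
\]
If $(\bm r,W)\notin\cR$, an error requires another candidate to win. Then $\bm r'\in\cG$ and
\[
D(P,W)+J_\cS(\bm r',P')\ge d(P)+J_\cS(\bm r',P')>d_\cR(\bm r',P')+J_\cS(\bm r,P).
\]
The middle expression is the maximum in (\ref{EqEa}) for the tuple $(\cS,\bm r',P',\bm r,P)$, so it is again at least $E_a$. Summing (\ref{EqTuple}) over the relevant tuples and adding the encoder failures gives
\[
P_{es}\le(K+\Gamma\kappa\Lambda^{2K})e^{-NE_a},
\]
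which proves the theorem.

\subsection{Proof of Corollary \ref{CorMain}}
\label{AppCor}

Approximate the design by designs made of types of length $N$, with exponents $E_a^{(N)}$. By Theorem \ref{ThmMain}, the first claim follows from $\liminf_NE_a^{(N)}\ge E_a$. The function $-\E_P\log W$ is lower semicontinuous in $(P,W)$. For fixed $P$, it is continuous in $W$ with values in $[0,\infty]$. The infima defining $d$ and $d_\cR$ may therefore be taken over the closures of the channel sets, which are compact. By (\ref{EqD}), $d$ and $d_\cR$ are then lower semicontinuous in $P$. Also, $J_\cS$ is continuous. Every limit point of nearly minimizing tuples for $E_a^{(N)}$ is compatible for the limiting design, and the required inequality follows.

For the second claim, fix a compatible tuple and channels $W,W'\in\cW$ with $(\bm r,W)\in\cR$. Write $D=D(P,W)$, $J=J_\cS(\bm r,P)$, $I=I_\cS(P)$ and $\ell=\E_P\log W$. Use primes for the same quantities at $(\bm r',P',W')$. We must show that $\max\{D+J',D'+J\}\ge E_{\rm WL}$, and may assume that $D$ and $D'$ are finite. Let
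\[
g=\E_P\log\frac{P(\bm X_\cS,Y)}{\prod_{k\in\cS}P_{k,r_k}(X_k)}.
\]
By compatibility, $D=g+I-\ell$ and $D'=g+I'-\ell'$. For $\beta\ge0$ and any nonnegative function $f(\bm x_\cS,y)$, Jensen's inequality gives
\begin{equation}
I-\beta\ell\ge-\E_P\log\Psi_\beta,\qquad I'-\beta\ell'\ge-\E_P\log\Psi'_\beta,\qquad g-\E_P\log f\ge-\log\langle f\rangle.
\label{EqJensen}
\end{equation}

Suppose that $(\bm r',W')\in\cR$. Exchanging the two pairs if necessary, assume that $\ell'\ge\ell$. For $\rho,s\in(0,1]$, (\ref{EqUnion}) gives
\begin{align*}
D+J'&\ge D+\rho(I'-|\bm r'_\bS|)-s(\ell'-\ell)\\
&=g+[I-(1-s)\ell]+\rho\Big[I'-\frac s\rho\ell'\Big]-\rho|\bm r'_\bS|.
\end{align*}
By (\ref{EqJensen}), $D+J'\ge E_m$.

Suppose that $(\bm r',W')\notin\cR$. For $\rho,s>0$ with $\rho+s\le1$, (\ref{EqUnion}) gives $(1-s)J\ge\rho(I-|\bm r_\bS|)$. Hence
\begin{align*}
\max\{D+J',D'+J\}&\ge sD+(1-s)(D'+J)\\
&\ge g+(s+\rho)\Big[I-\frac s{s+\rho}\ell\Big]+(1-s)[I'-\ell']-\rho|\bm r_\bS|.
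\end{align*}
By (\ref{EqJensen}), the maximum is at least $E_i$.

\subsection{Proof of Theorem \ref{ThmGap}}
\label{AppGap}

The statement on aligned codebooks is a case of Theorem \ref{ThmRate}. For independently drawn codebooks, let $\frac12+b_{k,i}$ be the probability of a one in position $i$ under $\bar\mu_k$, and put
\[
\beta=\max_k\frac1N\sum_{i=1}^Nb_{k,i}^2.
\]
Choose $\beta_0>0$ with $E_t(R,p)+4\beta_0/p<E_{sp}(R,p)$. Since $R+h(\delta)=\log2$, we can choose $p_1\in(p,\delta)$ and $\zeta>0$ with
\begin{equation}
R+h(p_1)>\log2-2(1-2p_1)^2\beta_0+\zeta.
\label{EqP1}
\end{equation}
We prove the theorem with $E'=\max\{E_t(R,p)+4\beta_0/p,\ D(p_1\|p)\}$. All $o(1)$ terms below are uniform over the choice of codebooks and decoder.

{\bf Step I:} Counting the accepted outputs

Fix the codebooks, the decoder and $\tilde p\in(p,\frac12)$. Suppose that, when only user $k$ has rate $R$, the average error probability is at most $e^{-N(D(\tilde p\|p)+\eta)}$. Change the noise parameter to $\tilde p$. With probability tending to one, the noise weight is within $N^{2/3}$ of $N\tilde p$. Each such noise vector has probability $e^{-N(h(\tilde p)+o(1))}$, which is $e^{N(D(\tilde p\|p)+o(1))}$ times its probability under $p$. So the error probability under $\tilde p$ tends to zero. An output is decoded correctly for at most one message. Therefore, any output set whose probability under $\tilde p$ tends to one contains at least
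\begin{equation}
e^{N(R+h(\tilde p)-o(1))}
\label{EqCount}
\end{equation}
outputs on which the receiver announces that only user $k$ has rate $R$.

{\bf Step II:} The case $\beta>\beta_0$

Let user $k$ attain the maximum in $\beta$. Let $\omega$ be the law of a word from $\bar\mu_k$ plus Bernoulli($p_1$) noise. It is a product law with letter probabilities in $[p_1,1-p_1]$. Since $h(\frac12+b)\le\log2-2b^2$, its entropy satisfies $H(\omega)\le N(\log2-2(1-2p_1)^2\beta_0)$. The set
\[
\Omega=\{\bm y:-\log\omega(\bm y)\le H(\omega)+N\zeta\}
\]
has at most $e^{H(\omega)+N\zeta}$ elements. By Hoeffding's inequality, its complement has exponentially small probability under $\omega$.

This probability stays exponentially small when $\bar\mu_k$ is replaced by $\mu_k$. By Markov's inequality, with probability tending to one, it also stays exponentially small when the word is picked uniformly from the pool. The same then holds for every codebook in the pool, since a codebook is an $e^{-o(N)}$ fraction of the pool. Translate $\Omega$ by the sum of the other three rate $0$ codewords. By (\ref{EqP1}), the translate is too small to satisfy (\ref{EqCount}) with $\tilde p=p_1$. Hence the error probability exceeds $e^{-N(D(p_1\|p)+\eta)}$ for large $N$.

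{\bf Step III:} The case $\beta\le\beta_0$

Pick one entry uniformly from each of the pools of users 1 and 2, and let $f_0$ be the law of their sum, given the pools. Then $\E\|f_0\|_2^2$ is the probability that two independent picks give the same sum. Since $2R\ge\log2$, both entries coincide with probability at most $4\cdot2^{-N}$. Otherwise, some user $k$ contributes two independent words. By the Cauchy--Schwarz inequality, their sum takes any given value with probability at most
\[
\|\mu_k\|_2^2\le e^{o(N)}\prod_i\big(\tfrac12+2b_{k,i}^2\big)\le2^{-N}e^{N(4\beta+o(1))}.
\]
For any codebooks in these pools, the law $f$ of the sum of the two codewords satisfies $f\le e^{o(N)}f_0$. By Markov's inequality, with probability tending to one, all choices of codebooks have $\|f\|_2^2\le2^{-N}e^{N(4\beta+o(1))}$.

The set $\Omega_1=\{f\ge2^{-N-1}\}$ has $f(\Omega_1)\ge\frac12$. The Cauchy--Schwarz inequality gives $|\Omega_1|\ge1/(4\|f\|_2^2)\ge\sigma2^N$, where $\sigma=e^{-N(4\beta+o(1))}$. Users 3 and 4 give a set $\Omega_2$ with the same properties.

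We use the following consequence of reverse hypercontractivity \cite{MORSS}. If $\bm u$ is uniform on $\{0,1\}^N$, $\bm z$ is independent Bernoulli($p$) noise, and two sets $\Omega',\Omega''$ each have at least $\sigma2^N$ elements, then $\Pr\{\bm u\in\Omega',\ \bm u+\bm z\in\Omega''\}\ge\sigma^{1/p}$. Hence, when all four users have rate $R$, every output $\bm y$ has probability at least
\[
2^{-N-2}\Pr\{\bm u\in\Omega_1,\ \bm u+\bm z\in\Omega_2+\bm y\}\ge2^{-N}e^{-N(4\beta/p+o(1))}.
\]
Apply Step I with $k=1$ and $\tilde p=p_t$. Either the decoding error probability exceeds $e^{-N(E_t(R,p)+\eta)}$, or (\ref{EqCount}) holds. In the latter case, each of the counted outputs is a missed collision when all four users have rate $R$. By (\ref{EqBSC}), the miss probability is then at least $e^{-N(E_t(R,p)+4\beta/p+o(1))}$.

This proves the theorem with the stated $E'$. If the laws $\bar\mu_k$ are uniform, then $\beta=0$, and Step III gives $E'=E_t(R,p)$.

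\subsection{Proof of Theorem \ref{ThmConv}}
\label{AppConv}

Let $V=\tilde WUU^*$. Let $D_0$, $I_1$ and $I_2$ be the maxima over $\bm x$ of $D(\tilde W_{\bm x}\|W_{\bm x})$, $D(\tilde W_{\bm x}\|Q)$ and $D(\tilde W_{\bm x}U\|QU)$, respectively. We may assume that $D_0<\infty$. Fix $0<\eta<|\bm r|-I_2$, and suppose that $P_{es}\le e^{-N(D_0+2\eta)}$ along a sequence of lengths. Channels and distributions applied to sequences denote their memoryless extensions.

There are $M_0=e^{N(|\bm r|+o(1))}$ message vectors $m$ at rate vector $\bm r$. Given the codebook indices, let $\bm x_m$ be the channel input for $m$, and let $\mathcal D_m$ be its decoding set. Define
\begin{align*}
f_m(\bm y)&=\tilde W(\bm y|\bm x_m)\,1\big\{\bm y\in\mathcal D_m,\ \tilde W(\bm y|\bm x_m)\le e^{N(I_1+\eta)}Q(\bm y)\big\},\\
g_m(\bm u)&=\sum_{\bm y}f_m(\bm y)U(\bm u|\bm y)\,1\big\{(\tilde WU)(\bm u|\bm x_m)\le e^{N(I_2+\eta)}(QU)(\bm u)\big\},
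\end{align*}
and put $\xi=M_0^{-1}\sum_m\sum_{\bm u}g_m(\bm u)\le1$.

By Chebyshev's inequality, under $\tilde W$ both likelihood constraints hold with probability $1-o(1)$, uniformly in $\bm x_m$. So does the constraint $\tilde W(\bm y|\bm x_m)\le e^{N(D_0+\eta)}W(\bm y|\bm x_m)$. The probability of missing $\mathcal D_m$ under $\tilde W$, averaged over the codebook indices, is therefore at most $e^{N(D_0+\eta)}P_{es}+o(1)=o(1)$. It follows that $\E\xi\to1$.

By the definitions of $U^*$ and $f_{m'}$,
\begin{align*}
V(\mathcal D_{m'}|\bm x_m)&=\sum_{\bm u}\frac{(\tilde WU)(\bm u|\bm x_m)}{(QU)(\bm u)}\sum_{\bm y\in\mathcal D_{m'}}Q(\bm y)U(\bm u|\bm y)\\
&\ge e^{-N(I_1+\eta)}\sum_{\bm u}\frac{g_m(\bm u)g_{m'}(\bm u)}{(QU)(\bm u)}.
\end{align*}
By the Cauchy--Schwarz inequality, the last sums over $\bm u$ add up to at least $(M_0\xi)^2$ over all pairs $(m,m')$. Since $g_m\le e^{N(I_2+\eta)}QU$, the pairs with $m=m'$ contribute at most $M_0e^{N(I_2+\eta)}$. A wrong message is an error whether or not $(\bm r,V)\in\cR$. Consequently,
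\[
P_{es}\ge\E\frac1{M_0}\sum_{m\ne m'}V(\mathcal D_{m'}|\bm x_m)
\ge e^{-N(I_1+\eta)}\big[M_0(\E\xi)^2-e^{N(I_2+\eta)}\big]
=e^{-N(I_1+\eta-|\bm r|+o(1))}.
\]
Thus $E_s^*\le\max\{D_0+2\eta,\ I_1+\eta-|\bm r|\}$. Letting $\eta\to0$ completes the proof.

\subsection{Proof of Theorem \ref{ThmAll}}
\label{AppAll}

For a design without time sharing, let $E_u$ be the expression inside the supremum on the right side of the theorem. For a compatible tuple, data processing gives $d(P')\ge\sum_{k\in\cS}H(X_k)-H(\bm X_\cS)$. With (\ref{EqUnion}), this yields $d(P')+J_\cS(\bm r,P)\ge\Delta_\cS(P)-|\bm r_\bS|$, so $E_a\ge E_u$. Each codeword in Appendix \ref{AppMain} is either uniform on a type class or a constant word, so that library is exchangeable. It remains to show that no exchangeable library has an exponent above $\sup E_u$.

Suppose that $P_{es}\le e^{-NE}$ along a sequence of lengths, and let the messages be independent and uniform. For each $(k,r)$, pick the most likely type of the transmitted word. It has probability at least $(N+1)^{-|\cX|}$. Pass to a subsequence along which these types converge to distributions $P_{k,r}$. We show that $E\le E_u$ for this design.

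Fix $(\bm r,W)\in\cR$, a set $\cS$, and $P\in\cP(\bm r)$ with $D(P,W)<E$. There are joint types $P_N\to P$ that have the selected input marginals and vanish wherever $W$ does. To obtain them, start from sequences whose types tend to $P$ within its support. Change $o(N)$ input symbols to correct the marginals, and give each changed position an output of positive probability.

The transmitted words are independent, and each is uniform on a type class given its type. Under $W$, the input and output therefore have joint type $P_N$ with probability $e^{-N(D(P,W)+o(1))}$. For $K=1$, this holds for any library, and exchangeability is used nowhere else. Since $D(P,W)<E$, the same estimate holds for the event that the joint type is $P_N$ and decoding is correct.

Now consider a channel $V\in\cW$ that depends only on $\bm x_\cS$, with $V(y|\bm x)=P_N(y|\bm x_\cS)$ wherever the latter is defined. On sequences of type $P_N$, the likelihood ratio of $V$ to $W$ is $\exp\{-N[H(Y|\bm X_\cS)+\E_P\log W+o(1)]\}$. By (\ref{EqD}), the probability $P_c$ of correct decoding under $V$ is at least $e^{-N(\Delta_\cS(P)+o(1))}$.

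Under $V$, the decoder output and $\bm w_\cS$ are jointly independent of $\bm w_\bS$. The latter is uniform over $M_1=e^{N(|\bm r_\bS|+o(1))}$ values, and $M_1\ge2$ for large $N$ because the rates are positive. Hence a wrong message vector is output with probability at least $(M_1-1)P_c$. This gives $E\le\Delta_\cS(P)-|\bm r_\bS|$. We conclude that $E\le\max\{D(P,W),\ \Delta_\cS(P)-|\bm r_\bS|\}$ for all choices of $(\bm r,W)$, $\cS$ and $P$, that is, $E\le E_u$.

\end{document}
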